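\documentclass[12pt]{article}
\usepackage[hmargin=2.3cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tq}{t_{Q,\mathcal{C}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Characterization of the sample complexity and exact rates for PAC-learning functions of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each training example is one labeled copy of a quantum state, the VC-dimension does not determine how many examples a PAC learner needs. P\'erez-Guijarro gave a lower bound for this model, together with an upper bound for linearly independent states, and left open which parameters characterize it. We strengthen the lower bound and prove corresponding upper bounds with no independence assumption. A single function, defined through the Bures distance, decides learnability for every class in finite dimension and for every finite class $\cC$ on a countable domain. In the second case it determines the sample complexity up to a factor polylogarithmic in $|\cC|/\delta$ and a constant rescaling of the accuracy. On finite domains we find the exact rate. Every nontrivial learnable class has sample complexity $\Theta(\epsilon^{-a}\ln(1/\delta))$, where $a$ is either $1$ or one of $2,\frac43,\frac87,\frac{16}{15},\dots$. The exponent is obtained from a sequence of linear programs, and all of these values occur.
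\end{abstract}

\section{Introduction}

In Valiant's Probably Approximately Correct (PAC) model \cite{valiant}, a learner sees labeled examples from an unknown distribution and must reach error at most $\epsilon$ with confidence $1-\delta$. For a nontrivial concept class of VC-dimension $d$, the number of examples needed is $\Theta((d+\ln(1/\delta))/\epsilon)$ \cite{blumer,ehrenfeucht,hanneke}. This remains true for the superposition examples of Bshouty and Jackson \cite{bshouty}, as shown in \cite{arunachalam}.

The picture changes when the instances themselves are quantum states and each example contains only one copy \cite{aimeur,gambs}. P\'erez-Guijarro \cite{pg} showed that a class of finite VC-dimension can then be unlearnable. The main theorem of that work bounds the sample complexity from below by
\begin{equation}\label{old}
c_L\left(\frac d\epsilon+\ln\frac1\delta\left(\frac1\epsilon+\frac1{\Lambda_\cC(3\epsilon)}\right)\right),
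\end{equation}
where $\Lambda_\cC$ is an infimum of quantum Chernoff distances. For linearly independent states with Gram matrix $G$, it also gives the upper bound $O((d+\ln(1/\delta))/(\epsilon\lambda_{\min}(G)))$. A lower bound showing that the inverse eigenvalue is needed was later reported in \cite[Section 10.30.48]{senge}. These results give no general upper bound for linearly dependent states, and they do not decide which classes are learnable.

In this work we introduce a function $\Gamma_\cC$, defined from the state of a single example, and prove that
\begin{equation}\label{summary}
\frac{1}{25\,\Gamma_\cC(3\epsilon)}\;\le\;\tq(\epsilon,\delta)\;\le\;c_U\,\frac{\min\left\{n^2+\ln\frac1\delta,\ \ln^3|\cC|\,\ln\frac{|\cC|}\delta\right\}}{\Gamma_\cC(c_0\epsilon)}.
\end{equation}
Here $\tq$ is the sample complexity, $n$ is the dimension of the Hilbert space, and the constants are universal. The second entry of the minimum requires a countable domain. We then evaluate $\Gamma_\cC$ on finite domains and obtain a complete list of rates. Apart from the classical rate $1/\epsilon$, the rates of nontrivial learnable classes in dimension $n$ are exactly
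\[
\epsilon^{-2^k/(2^k-1)},\qquad k=1,\dots,n-1.
\]
The bound \eqref{old} is polynomially loose for every class with one of these rates and $k\ge2$. It can also be finite for an unlearnable class.

Several of the ideas have classical precedents. Hellinger moduli govern the estimation of linear functionals over convex models and their finite unions \cite{donoho,juditsky}, and $\Gamma_\cC$ is a quantum relative of the constrained decision-estimation coefficient \cite{foster}. Our dimension-free learner adapts exploration by optimization \cite{lattimore,chen} and weight doubling \cite{clarkson}. Classically, one sample updates the weights of all concepts at once. Here the relevant observables do not commute, and we replace this update by a multiscale procedure built on shadow tomography \cite{jhl,grewal}. The recursion that produces the exponents is modeled on facial reduction \cite{borwein}, where powers of $1/2$ appear in Sturm's error bounds \cite{sturm}.

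Section \ref{sec:notation} fixes the notation, and Section \ref{sec:insuff} shows that $\Lambda_\cC$ does not decide learnability. Sections \ref{sec:lower} and \ref{sec:upper} contain the general lower and upper bounds. Section \ref{sec:finite} treats finite domains, Section \ref{sec:copies} considers examples with several copies, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Notation and Definitions}\label{sec:notation}

The domain $\cX$ is a Borel set of pure states of a separable Hilbert space $\cH$, and $\ket x$ is a unit vector representing $x\in\cX$. A concept class $\cC$ is a set of at least two Borel functions $c:\cX\to\{0,1\}$, which we also view as subsets of $\cX$. A \emph{scenario} is a pair $(c,D)$, where $c\in\cC$ and $D$ is a distribution on $\cX$. In this scenario, one example has density matrix
\[
\sigma_D^c:=\mathbb E_{x\sim D}\big[\proj x\otimes\proj{c(x)}\big].
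\]
We extend this notation linearly to nonnegative weights $p$ in place of $D$. A hypothesis $h:\cX\to\{0,1\}$ is \emph{$\epsilon$-good} for $(c,D)$ if $\dist_D(h,c):=D(h\ne c)\le\epsilon$.

A learner using $t$ examples is a measurement on $(\cH\otimes\mathbb C^2)^{\otimes t}$ whose outcome specifies a hypothesis $h$, not necessarily in $\cC$. Hypotheses are Borel, and $h(x)$ is jointly measurable in the outcome and $x$. As in \cite{pg}, $\tq(\epsilon,\delta)$ is the least $t$ for which some learner, in every scenario, outputs an $\epsilon$-good hypothesis with probability at least $1-\delta$. The class is \emph{learnable} if this number is finite for all $\epsilon,\delta>0$. Throughout, $\epsilon\le1/8$, $\delta\le1/100$, and $1/0=\infty$.

For positive trace-class operators $P,Q$, the fidelity and the Bures distance are given by
\[
f(P,Q):=\big\|\sqrt P\sqrt Q\big\|_1,\qquad B^2(P,Q):=\Tr P+\Tr Q-2f(P,Q).
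\]
We use the following standard facts \cite{watrous,bhatia}.
\begin{itemize}
\item[(F1)] $B$ is a metric, and it does not increase under measurements or under compressions $P\mapsto\Pi P\Pi$ by a projector.
\item[(F2)] $B^2(P,Q)\le\|P-Q\|_1\le B(P,Q)\sqrt{2\Tr(P+Q)}$.
\item[(F3)] In finite dimension, $2f(P,Q)=\inf_{X\succ0}\,[\Tr(PX^{-1})+\Tr(QX)]$.
\item[(F4)] For states, $\frac12\|\rho^{\otimes t}-\sigma^{\otimes t}\|_1\le\sqrt{1-f(\rho,\sigma)^{2t}}$.
\end{itemize}
The compression property and the upper bound in (F2) are immediate from Uhlmann's formula $B(P,Q)=\min\{\|U-V\|_2:UU^\dagger=P,\ VV^\dagger=Q\}$.

Finally, the function $\Lambda_\cC(\alpha)$ in \eqref{old} is the infimum of $C_Q(\sigma_D^c,\sigma_{D'}^{c'})$ over pairs of scenarios with
\begin{equation}\label{feasible}
\min\{\dist_D(c,c'),\dist_{D'}(c,c')\}>\alpha,\qquad d_{TV}(D,D')\le\alpha/6,
\end{equation}
where $C_Q(\sigma,\rho):=-\ln\min_{s\in[0,1]}\Tr(\sigma^s\rho^{1-s})$. Since $\Tr(\sqrt\sigma\sqrt\rho)\le f(\sigma,\rho)$, any two states satisfy
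\begin{equation}\label{chernoff}
C_Q\ge-\ln f\ge B^2/2.
\end{equation}

\section{Insufficiency of $\Lambda_\cC$ for Characterizing Learnability}\label{sec:insuff}

Condition \eqref{feasible} only compares distributions that are close to each other. However, very different distributions can produce the same density matrix, even for a qubit.

\begin{proposition}\label{prop:insuff}
There is a class of two concepts on seven qubit states that is not learnable, although $\Lambda_\cC(\alpha)\ge\alpha^2/3$ for all $\alpha>0$.
\end{proposition}

\begin{proof}
Take distinct qubit states $x_0,\dots,x_6$ with real amplitudes, and let $c=\{x_1,x_2,x_3\}$ and $c'=c\cup\{x_0\}$. Three distinct rank-one projectors are linearly independent, because none is a mixture of the other two. The real symmetric $2\times2$ matrices form a space of dimension three, so for some real numbers $a_i$,
\[
\proj{x_0}=\sum_{i=1}^3a_i\proj{x_i}=\sum_{i=4}^6a_i\proj{x_i}.
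\]
Choose $p,q\ge0$ with $p(x_0)=q(x_0)=1$, with $p(x_i)-q(x_i)=a_i$ for $i=1,2,3$, and with $q(x_i)-p(x_i)=a_i$ for $i=4,5,6$. Then $\sigma_p^c=\sigma_q^{c'}$. After normalization, we have two scenarios with the same state that give $x_0$ positive probability and opposite labels. For small $\epsilon$, no hypothesis is good for both, so every learner fails with probability at least $1/2$ in one of them.

On the other hand, under \eqref{feasible} the probabilities of the label $1$ differ by $D'(x_0)+D'(c)-D(c)\ge5\alpha/6$. Hence $B\ge5\alpha/6$ by (F2), and \eqref{chernoff} gives the claim.
\end{proof}

\section{Lower Bound on the Quantum Sample Complexity}\label{sec:lower}

The example suggests asking directly whether scenarios with nearby states share a good hypothesis. We ask this for pairs of scenarios and for whole Bures balls. The \emph{$\tau$-ball} around a state $\rho$ on $\cH\otimes\mathbb C^2$ is the set of scenarios with $B^2(\sigma_D^c,\rho)<\tau$.

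\begin{definition}
For $\alpha>0$, let $\Delta_\cC(\alpha)$ be the infimum of $-\ln f(\sigma_D^c,\sigma_{D'}^{c'})$ over pairs of scenarios that have no common $\alpha$-good hypothesis. Let
\[
\Gamma_\cC(\alpha):=\sup\{\tau\in[0,2]:\text{every $\tau$-ball has a common $\alpha$-good hypothesis}\}.
\]
\end{definition}

Both functions are nondecreasing.

\begin{theorem}\label{thm:lower}
Every concept class satisfies $\Delta_\cC(\epsilon)\le\Lambda_\cC(3\epsilon)$ and
\begin{equation}\label{lower}
\tq(\epsilon,\delta)\ge\max\left\{\frac{\ln\frac1{4\delta}}{2\Delta_\cC(\epsilon)},\ \frac1{25\,\Gamma_\cC(3\epsilon)}\right\}.
\end{equation}
Consequently, if $|\cC|\ge3$, then for a universal constant $c_L>0$,
\[
\tq(\epsilon,\delta)\ge c_L\left(\frac d\epsilon+\ln\frac1\delta\left(\frac1\epsilon+\frac1{\Delta_\cC(\epsilon)}\right)+\frac1{\Gamma_\cC(3\epsilon)}\right).
\]
\end{theorem}

\begin{proof}
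See Appendix \ref{app:lower}.
\end{proof}

This implies \eqref{old}. The condition $|\cC|\ge3$ serves only to exclude the degenerate classes for which the classical lower bound fails.

\section{Upper Bounds on the Quantum Sample Complexity}\label{sec:upper}

We now show that $\Gamma_\cC$ also controls the sample complexity from above.

\begin{theorem}\label{thm:upper}
There is a universal constant $c_U$ such that the following hold, with $c_0=10^{-5}$.
\begin{itemize}
\item[(a)] If $\dim\cH=n<\infty$, then for every domain and every class,
\[
\tq(\epsilon,\delta)\le c_U\,\frac{n^2+\ln\frac1\delta}{\Gamma_\cC(\epsilon)}.
\]
\item[(b)] If $\cC$ is finite and $\cX$ is finite or countable, then in any dimension,
\[
\tq(\epsilon,\delta)\le c_U\,\frac{\ln^3|\cC|\,\ln\frac{|\cC|}\delta}{\Gamma_\cC(c_0\epsilon)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), we use \cite[Theorem 1.3]{pstw}: from $O((N^2+\ln(1/\delta))/\xi)$ copies of a state $\sigma$ on $\mathbb C^N$, one can find a state $\hat\sigma$ with $f(\sigma,\hat\sigma)^2\ge1-\xi$, with probability at least $1-\delta$.

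Suppose that $\tau:=\Gamma_\cC(\epsilon)/2$ is positive. Fix a finite net of Bures radius $\sqrt\tau/3$ for the states on $\cH\otimes\mathbb C^2$. For each net point, fix a hypothesis that is $\epsilon$-good on its $\tau$-ball. Tomography with $N=2n$ and $\xi=\tau/18$ gives $B(\sigma_D^c,\hat\sigma)\le\sqrt\tau/3$. The true scenario then lies in the $\tau$-ball around the net point nearest to $\hat\sigma$, and we output the hypothesis of that point.

Part (b) is proved in Appendix \ref{app:upper}.
\end{proof}

In part (b), the learner cannot afford to estimate $\sigma_D^c$, since the unknown distribution has arbitrarily many parameters. The proof relies instead on the convexity of the set $\{\sigma_D^c\}_D$ for each fixed concept.

Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{summary} and the following criterion.

\begin{corollary}
Under either assumption of Theorem \ref{thm:upper}, $\cC$ is learnable if and only if $\Gamma_\cC(\alpha)>0$ for all $\alpha>0$.
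\end{corollary}

One might hope to replace $\ln|\cC|$ by the VC-dimension. This is impossible.

\begin{proposition}\label{prop:log}
For every $M=2^m\ge2$, there is a class of $M$ concepts on a finite domain with $d=1$ and $\Gamma_\cC(\epsilon)\ge\epsilon/8$, for which $\tq(\epsilon,\delta)\ge\frac{\ln M}{5\epsilon}$. There is also an unlearnable class on a countable domain with $d=1$ and $\Gamma_\cC(\epsilon)\ge\epsilon/8$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

Thus one factor $\ln|\cC|$ is necessary in Theorem \ref{thm:upper}(b), and the criterion can fail if both the class and the dimension are infinite.

\section{Exact Sample Complexity on Finite Domains}\label{sec:finite}

In this section $\cX$ is finite and $\dim\cH=n<\infty$. The rate turns out to depend on a single discrete parameter.

\begin{definition}\label{def:depth}
Fix concepts $c\ne c'$ and put $\Pi_0:=I$. For $j=0,1,\dots$, define
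\begin{align*}
K_j&:=\{(p,q)\in\mathbb R_{\ge0}^\cX\times\mathbb R_{\ge0}^\cX:\ \Pi_j(\sigma_p^c-\sigma_q^{c'})\Pi_j=0\},\\
S_j&:=\{x:p(x)>0\text{ for some }(p,q)\in K_j\},\\
S'_j&:=\{x:q(x)>0\text{ for some }(p,q)\in K_j\}.
\end{align*}
Let $\Pi_{j+1}$ project onto the orthogonal complement of the vectors $\ket x\ket{c(x)}$, $x\in S_j$, and $\ket x\ket{c'(x)}$, $x\in S'_j$. The \emph{depth} of the pair is the least $j$ such that $c$ and $c'$ disagree at a point of $S_j\cap S'_j$, or $\infty$ if there is no such $j$. The depth $k(\cC)$ is the minimum over all pairs of distinct concepts.
\end{definition}

Membership in $S_j$ or $S'_j$ is a linear feasibility problem. Informally, the points of $S_0$ and $S_0'$ can carry constant probability while the two scenarios remain indistinguishable. Once a subspace is populated, sampling noise hides small discrepancies that involve it, so only the compression to its complement has to cancel. With $t$ examples, a point that enters at step $j$ can carry probability of order $t^{-(1-2^{-j})}$ without revealing the concept.

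We call a class \emph{nontrivial} if two of its distinct concepts agree at some point. This holds whenever $|\cC|\ge3$.

\begin{theorem}\label{thm:finite}
Let $\cC$ be a nontrivial class on a finite domain, and let $k=k(\cC)$. Then $k\in\{0,1,\dots,n-1,\infty\}$, and for all sufficiently small $\epsilon$ and all $\delta\le1/100$,
\[
\tq(\epsilon,\delta)=
\begin{cases}
\infty&\text{if }k=0,\\[2pt]
\Theta\big(\epsilon^{-2^k/(2^k-1)}\ln\frac1\delta\big)&\text{if }1\le k<\infty,\\[2pt]
\Theta\big(\epsilon^{-1}\ln\frac1\delta\big)&\text{if }k=\infty.
\end{cases}
\]
The implied constants and the range of $\epsilon$ depend only on $\cX$ and $\cC$. Nontriviality is needed only for the lower bound when $k=\infty$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

For instance, consider the concepts $\{\ket+,\ket1\}$ and $\{\ket{+y},\ket1\}$ on $\{\ket0,\ket1,\ket+,\ket{+y}\}$. In \cite{pg}, the rate of this class is placed between $\epsilon^{-2}$ and $\epsilon^{-3}$. Here $S_0=S_0'=\{\ket0,\ket1\}$ and $S_1=S_1'=\cX$, so the depth is one and the sample complexity is $\Theta(\epsilon^{-2}\ln(1/\delta))$.

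Depth $0$ occurs in Proposition \ref{prop:insuff}, and orthogonal states have depth $\infty$. Every other value occurs as well, in the smallest dimension that Theorem \ref{thm:finite} allows.

\begin{proposition}\label{prop:all}
For every $k\ge1$, there is a class of two concepts on $4k$ states of $\mathbb C^{k+1}$ with depth $k$. Moreover, every class of depth at least two satisfies $\Lambda_\cC(\alpha)=\Omega(\alpha)$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

Hence the exponents are $1$ and $2$ for a qubit, a qutrit adds $4/3$, and two qubits add $8/7$. For every class with a fractional exponent, \eqref{old} gives only the classical rate.

Theorem \ref{thm:finite} also identifies the exact condition under which all classes on a domain are learnable. It allows up to $n^2$ states, whereas linear independence of the vectors allows only $n$.

\begin{corollary}\label{cor:indep}
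Every class on a finite domain $\cX$ is learnable if and only if the operators $\proj x$, $x\in\cX$, are linearly independent.
\end{corollary}

\begin{proof}
If they are independent and $(p,q)\in K_0$, then comparing coefficients shows that $p$ and $q$ vanish wherever $c\ne c'$. Thus every class has positive depth. Otherwise, $\sum_{x\in c}p(x)\proj x=\sum_{x\in c'}p(x)\proj x$ for some disjoint nonempty sets $c,c'$ and some $p\ge0$ with support $c\cup c'$. Then $(p,p)\in K_0$, and $\{c,c'\}$ has depth zero.
\end{proof}

\section{Discussion of Examples with Several Copies}\label{sec:copies}

If each example contains $r$ copies of the state, all the results above apply to the domain $\{\ket x^{\otimes r}\}$. The number of copies shown to be sufficient in \cite{pg} grows without bound as two states approach each other. For learnability alone, the overlaps play no role.

\begin{proposition}
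Every class on every domain of $N$ states is learnable from examples with $r$ copies if and only if $N\le2r+1$.
\end{proposition}

\begin{proof}
Let $N\le2r+1$ and fix $x$. Split the other points into $r$ groups of size at most two. Any three distinct rank-one projectors are independent, so there is an observable $A_i$ with expectation $1$ on $x$ and $0$ on the $i$-th group. Then $A_1\otimes\dots\otimes A_r$ has expectation $1$ on $\ket x^{\otimes r}$ and $0$ on the other tensor powers. The operators $\proj x^{\otimes r}$ are therefore independent, and Corollary \ref{cor:indep} applies.

Conversely, for real qubit states the entries of $\proj x^{\otimes r}$ are homogeneous polynomials of degree $2r$ in two variables. Any $2r+2$ of these operators are therefore dependent.
\end{proof}

\section{Conclusions}\label{sec:concl}

In finite dimension, and for finite classes on countable domains, a class is learnable exactly when all scenarios in a sufficiently small Bures ball share a good hypothesis. The size of these balls determines the sample complexity up to the factors in \eqref{summary}. On finite domains, the depth gives the exact dependence on $\epsilon$ and $\delta$. We have not determined the optimal power of $\ln|\cC|$ in Theorem \ref{thm:upper}(b), which lies between one and four. Infinite classes in infinite dimension also remain open, and Proposition \ref{prop:log} shows that they require a parameter beyond $d$ and $\Gamma_\cC$.

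\begin{thebibliography}{99}\small

\bibitem{valiant} L.~G. Valiant, ``A theory of the learnable,'' \emph{Commun. ACM}, vol.~27, 1984.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

\bibitem{ehrenfeucht} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inform. Comput.}, vol.~82, 1989.

\bibitem{hanneke} S.~Hanneke, ``The optimal sample complexity of PAC learning,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.

\bibitem{bshouty} N.~H. Bshouty and J.~C. Jackson, ``Learning DNF over the uniform distribution using a quantum example oracle,'' in \emph{COLT}, 1995.

\bibitem{arunachalam} S.~Arunachalam and R.~de Wolf, ``Optimal quantum sample complexity of learning algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.

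\bibitem{aimeur} E.~A\"{\i}meur, G.~Brassard, and S.~Gambs, ``Machine learning in a quantum world,'' in \emph{Canadian Conference on Artificial Intelligence}, 2006.

\bibitem{gambs} S.~Gambs, ``Quantum classification,'' arXiv:0809.0444, 2008.

\bibitem{pg} J.~P\'erez-Guijarro, ``Analysis of the sample complexity for PAC-learning functions defined over quantum states,'' arXiv:2607.07572, 2026.

\bibitem{senge} S.~Senge, ``LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026,'' arXiv:2612.01141, 2026.

\bibitem{donoho} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, 1991.

\bibitem{juditsky} A.~Juditsky and A.~Nemirovski, ``Near-optimal recovery of linear and $N$-convex functions on unions of convex sets,'' arXiv:1804.00355, 2018.

\bibitem{foster} D.~J. Foster, N.~Golowich, and Y.~Han, ``Tight guarantees for interactive decision making with the decision-estimation coefficient,'' in \emph{COLT}, 2023.

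\bibitem{lattimore} T.~Lattimore and A.~Gy\"orgy, ``Mirror descent and the information ratio,'' in \emph{COLT}, 2021.

\bibitem{chen} F.~Chen and A.~Rakhlin, ``Decision making in changing environments: Robustness, query-based learning, and differential privacy,'' arXiv:2501.14928, 2025.

\bibitem{clarkson} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, 1995.

\bibitem{jhl} F.~G. Jeronimo, Q.~Huang, and L.~Liu, ``Dimension-free polylogarithmic quantum shadow tomography,'' arXiv:2608.06345, 2026.

\bibitem{grewal} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, ``Pretty good shadow tomography,'' arXiv:2610.06781, 2026.

\bibitem{borwein} J.~Borwein and H.~Wolkowicz, ``Regularizing the abstract convex program,'' \emph{J. Math. Anal. Appl.}, vol.~83, 1981.

\bibitem{sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, 2000.

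\bibitem{watrous} J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{bhatia} R.~Bhatia, T.~Jain, and Y.~Lim, ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expo. Math.}, vol.~37, 2019.

\bibitem{pstw} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, ``Mixed state tomography reduces to pure state tomography,'' arXiv:2511.15806, 2025.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.

\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We start with a lemma that turns a random hypothesis into a fixed one. The \emph{majority} of a random hypothesis $h$ is the function $\bar h$ that equals $1$ exactly where $\mathbb P(h(x)=1)\ge1/2$.

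\begin{lemma}\label{lem:maj}
If $h$ is $\alpha$-good for $(c,D)$ with probability at least $3/4$, then $\bar h$ is $3\alpha$-good for $(c,D)$.
\end{lemma}

\begin{proof}
Let $E$ be the event that $h$ is $\alpha$-good, and write $\mathbb P(E)=1-q$. If $\bar h(x)\ne c(x)$, then
\[
\mathbb P(h(x)\ne c(x)\mid E)\ge\frac{1/2-q}{1-q}\ge\frac13 .
\]
Integrating over $x\sim D$ gives $\dist_D(\bar h,c)/3\le\mathbb E[\dist_D(h,c)\mid E]\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that two scenarios satisfy \eqref{feasible} with $\alpha=3\epsilon$. A common $\epsilon$-good hypothesis would give $\dist_D(c,c')\le2\epsilon+d_{TV}(D,D')<3\epsilon$, so there is none. By \eqref{chernoff}, $\Delta_\cC(\epsilon)\le\Lambda_\cC(3\epsilon)$.

Now fix an $(\epsilon,\delta)$-learner with $t$ examples. A point mass at a point where two concepts disagree shows that $t\ge1$.

If two scenarios have no common $\epsilon$-good hypothesis, then the learner distinguishes them with error at most $\delta$. By (F4), their fidelity satisfies $1-2\delta\le\sqrt{1-f^{2t}}$. Hence $f^{2t}\le4\delta$, which gives the first bound in \eqref{lower}.

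For the second bound, put $\tau=1/(25t)$ and fix any state $\rho$. Let $h$ be the output of the learner on $\rho^{\otimes t}$. For each scenario in the $\tau$-ball around $\rho$, (F4) gives
\[
\tfrac12\big\|(\sigma_D^c)^{\otimes t}-\rho^{\otimes t}\big\|_1\le\sqrt{1-(1-\tau/2)^{2t}}\le\sqrt{t\tau}=\tfrac15 .
\]
Thus $h$ is $\epsilon$-good for this scenario with probability at least $1-\delta-1/5\ge3/4$. The majority $\bar h$ depends only on $\rho$, and by Lemma \ref{lem:maj} it is $3\epsilon$-good on the whole ball. Therefore $\Gamma_\cC(3\epsilon)\ge1/(25t)$.

Finally, as noted in \cite{pg}, a learner given classical descriptions of the states can simulate any quantum learner. For $|\cC|\ge3$, the classical bound $\Omega((d+\ln(1/\delta))/\epsilon)$ \cite{blumer,ehrenfeucht} therefore applies, and we combine it with \eqref{lower}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}(b)}\label{app:upper}

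Set
\[
M=|\cC|,\qquad\eta=\epsilon/3,\qquad\kappa=10^{-4},\qquad\gamma=\Gamma_\cC(\kappa\eta)/3 .
\]
Since $\kappa\eta\ge c_0\epsilon$, we may assume that $\gamma>0$, and it suffices to learn with $O(\gamma^{-1}\ln^3M\ln(M/\delta))$ examples.

Until the last step, we consider only distributions supported on a fixed finite set $\cX_0\subseteq\cX$. Operators then act on $\mathrm{span}(\cX_0)\otimes\mathbb C^2$, and hypotheses belong to the finite set $\{0,1\}^{\cX_0}$.

The first lemma provides a random hypothesis and an observable for each concept. Whenever the hypothesis is likely to fail, the observable of the true concept provides evidence in its favor.

\begin{lemma}\label{lem:minimax}
Let $w$ be a probability vector with support $\cC_0\subseteq\cC$. There are a distribution $\nu$ on hypotheses and operators $X_c\succ0$, $c\in\cC_0$, such that $\sum_cw_cX_c\preceq I$ and, for all $c\in\cC_0$ and all $D$,
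\begin{equation}\label{witness}
\Tr(\sigma_D^cX_c^{-1})\le\exp\big(2\kappa\gamma-\gamma\,\nu\{h:\dist_D(h,c)>\eta\}\big).
\end{equation}
\end{lemma}

\begin{proof}
For a probability vector $p=(p_c(x))$ on $\cC_0\times\cX_0$ and a state $\rho$, define
\[
\Phi=\sum_{c\in\cC_0}\Big[\Tr(\sigma_{p_c}^cX_c^{-1})+w_c\Tr(\rho X_c)+\gamma\,\mathbb E_{h\sim\nu}\min\{p_c(\cX_0),\,p_c(h\ne c)/\eta\}\Big].
\]
This function is continuous, concave in $(p,\rho)$, and convex in $((X_c)_c,\nu)$. Both variables range over convex sets, and the first set is compact. Sion's minimax theorem \cite{sion} therefore gives $\inf\max\Phi=\max\inf\Phi$.

Fix $(p,\rho)$. Write $p_c=\mu_cD_c$ with $D_c$ a distribution, and let $f_c=f(\sigma_{D_c}^c,\rho)$. By (F3), the infimum over $X_c$ of the first two terms is
\[
2\sqrt{\mu_cw_c}\,f_c\le w_c+\mu_cf_c^2 .
\]
Since $2\gamma<\Gamma_\cC(\kappa\eta)$, some $h$ is $\kappa\eta$-good on the $2\gamma$-ball around $\rho$. Let $\nu$ be the point mass at $h$, and put $\ell_c=\min\{1,\dist_{D_c}(h,c)/\eta\}$. If $(c,D_c)$ is in the ball, then $\ell_c\le\kappa$. Otherwise $f_c^2\le f_c\le1-\gamma$. In both cases $f_c^2+\gamma\ell_c\le1+\kappa\gamma$. Summing over $c$ gives $\max\inf\Phi\le2+\kappa\gamma$.

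We can therefore choose $(X_c)$ and $\nu$ with $\max\Phi\le2+2\kappa\gamma$. Let $\lambda=\|\sum_cw_cX_c\|$, take $\rho$ to be a top eigenvector of this sum, and concentrate $p$ on one scenario $(c,D)$. With $y=\Tr(\sigma_D^cX_c^{-1})$, we obtain
\[
y+\lambda+\gamma\,\nu\{h:\dist_D(h,c)>\eta\}\le2+2\kappa\gamma .
\]
Since $\lambda y\le e^{\lambda+y-2}$, the operators $X_c/\lambda$ have the required properties.
\end{proof}

The operators $X_c$ need not commute. To test them together, we use dimension-free shadow tomography \cite[Theorem 1.2]{jhl}, obtained independently in \cite{grewal}. Given $M\ge2$ operators $0\preceq E_i\preceq I$ on any finite-dimensional space, a measurement on
\[
T=O(\ln M\,\ln(M/\delta'))
\]
copies of an unknown state estimates all their expectations to within $1/4$, with probability at least $1-\delta'$.

\begin{lemma}\label{lem:test}
Let $a\in\mathbb R$ and $0<\beta\le2$, and let at most $M$ operators $X_c\succ0$ be given. There is a procedure $\mathsf{Test}(a,\beta)$ that uses at most $5T/\beta$ copies of an unknown state $\sigma$ and accepts or rejects each $c$. With probability at least $1-\delta'$, it accepts every $c$ with $\Tr(\sigma X_c^{-1})\le e^{-a}$ and rejects every $c$ with $\Tr(\sigma X_c)\le e^{a-\beta}$.
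\end{lemma}

\begin{proof}
Let $b=\lceil3/\beta\rceil\le5/\beta$ and $\theta=e^{b(a-\beta/2)}$. Let $E_c$ be the spectral projector of $X_c^{\otimes b}$ for $[\theta,\infty)$. Then
\[
I-E_c\preceq\theta\,(X_c^{-1})^{\otimes b},\qquad E_c\preceq\theta^{-1}X_c^{\otimes b}.
\]
Hence $\Tr(\sigma^{\otimes b}E_c)\ge1-e^{-3/2}>3/4$ in the first case, and $\Tr(\sigma^{\otimes b}E_c)\le e^{-3/2}<1/4$ in the second. Apply shadow tomography to the state $\sigma^{\otimes b}$, and accept $c$ if its estimate exceeds $1/2$.
\end{proof}

\paragraph{The algorithm.} Define
\[
R=\lceil16\log_2M\rceil,\qquad\beta_j=2^{j+1}\kappa\gamma,\qquad J=\min\{2R,\lceil\log_2(1/\beta_0)\rceil\},
\]
so that $J\ge1$ and $\beta_J\le2$. Every concept starts with weight $1$. A round consists of the following steps, with fresh examples for each test.
\begin{enumerate}
\item Let $w$ be the vector of normalized weights, and obtain $(X_c)$ and $\nu$ from Lemma \ref{lem:minimax}.
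\item For $j=J,J-1,\dots,0$, run $\mathsf{Test}(-\beta_j,\beta_j)$. If the rejected concepts have $w$-mass at least $2^{-j}/J$, set their weights to zero and end the round. We say that the round is \emph{interrupted at $j$}.
\item If the round was not interrupted, run $\mathsf{Test}(\gamma/10,\gamma/20)$, double the weights of the accepted concepts, and record $\nu$. We say that the round is \emph{complete}.
\end{enumerate}
After $R$ complete rounds, output the majority of the uniform mixture of the recorded distributions. If all weights vanish, or if the sample budget derived below would be exceeded, stop and output any hypothesis.

Each interrupted round removes a concept, so there are at most $(M+R)(J+2)$ tests. Take $\delta'=\delta/((M+R)(J+2))$, which gives $T=O(\ln M\ln(M/\delta))$. With probability at least $1-\delta$, all tests behave as in Lemma \ref{lem:test}. We assume this from now on.

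\paragraph{Correctness.} Let $(c^*,D)$ be the true scenario and $\sigma=\sigma_D^{c^*}$. By \eqref{witness}, $\Tr(\sigma X_{c^*}^{-1})\le e^{\beta_0}\le e^{\beta_j}$. Thus $c^*$ is never removed, and the total weight is always at least $1$.

Consider a complete round, and let $u_c=\Tr(\sigma X_c)$. If $1-u_c>2\beta_j$, then $u_c\le e^{-2\beta_j}$, and $c$ is rejected at scale $j$. Since the round was not interrupted,
\[
w\{c:1-u_c>2\beta_j\}<2^{-j}/J\qquad(0\le j\le J).
\]
For $j=J$, this mass is at most $\beta_0$. Indeed, if $J=2R$, then it is zero, because every nonzero $w_c$ is at least $2^{-R}/M\ge2^{-2R}$. Otherwise $2^{-J}\le\beta_0$. Splitting the concepts according to the size of $1-u_c\le1$, we get
\[
\sum_cw_c(1-u_c)_+\le2\beta_0+\sum_{j=0}^{J-1}2\beta_{j+1}\frac{2^{-j}}J+\beta_0=14\kappa\gamma .
\]
Since $\sum_cw_cu_c\le1$, it follows that $\sum_cw_c(u_c-1)_+\le14\kappa\gamma$. A concept accepted in step 3 has $u_c>e^{\gamma/20}>1+\gamma/20$. The accepted concepts therefore have $w$-mass at most $280\kappa$, and the total weight grows by a factor of at most $1.028<2^{1/16}$.

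Call a complete round \emph{bad} if $\nu\{h:\dist_D(h,c^*)>\eta\}>1/8$. In a bad round, \eqref{witness} gives $\Tr(\sigma X_{c^*}^{-1})\le e^{-\gamma/10}$, so the weight of $c^*$ doubles. The total weight never exceeds $M2^{R/16}\le2^{R/8}$, so at most $R/8$ rounds are bad. A hypothesis drawn from the final mixture is thus $\eta$-good with probability at least $3/4$. By Lemma \ref{lem:maj}, the output is $\epsilon$-good.

\paragraph{Number of examples.} A complete round uses $O(T/\gamma)$ examples. A round interrupted at $j$ uses at most
\[
\sum_{i\ge j}\frac{5T}{\beta_i}\le\frac{10T}{\beta_0}\,2^{-j}
\]
examples, and it lowers the logarithm of the total weight by at least $2^{-j}/J$. This logarithm starts at $\ln M$, stays nonnegative, and rises by at most $R/16$ in total. Hence the sum of $2^{-j}$ over all interrupted rounds is at most $JR$. A fixed budget of
\[
O(TJR/\gamma)=O\big(\gamma^{-1}\ln^3M\,\ln(M/\delta)\big)
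\]
examples therefore suffices. This budget, which we call $t$, does not depend on $\cX_0$.

\paragraph{Countable domains.} Let $\cX_1\subseteq\cX_2\subseteq\cdots$ be finite sets with union $\cX$. Extend the learner for $\cX_m$ to a measurement $\mathsf M_m$ on $(\cH\otimes\mathbb C^2)^{\otimes t}$ with outcomes in $\{0,1\}^\cX$. There are countably many cylinder sets $U\subseteq\{0,1\}^\cX$. By a diagonal argument, all the operators $\mathsf M_m(U)$ converge weakly along a common subsequence. By Kolmogorov's extension theorem, the limits define a measurement $\mathsf M$.

For any scenario $(c,D)$, the failure event is the increasing union of the cylinder sets
\[
U_i=\{h:D(\{x\in\cX_i:h(x)\ne c(x)\})>\epsilon\}.
\]
For large $m\ge i$, every $h\in U_i$ also fails for the conditional distribution $D(\cdot\mid\cX_m)$. Hence
\[
\Tr\big(\mathsf M_m(U_i)(\sigma_D^c)^{\otimes t}\big)\le\delta+t\,D(\cX\setminus\cX_m).
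\]
Letting $m\to\infty$ along the subsequence, and then $i\to\infty$, shows that $\mathsf M$ fails with probability at most $\delta$. \qed

\section{Proof of Proposition \ref{prop:log}}\label{app:log}

Let $\cH$ have the orthonormal basis $\{\ket z:z\in\mathbb F_2^m\}\cup\{\ket\perp\}$. For $s\in\mathbb F_2^m$, put $Z_s=\{z:s\cdot z=0\}$, and let $c_s$ be the set of all states
\[
|Z_s|^{-1/2}\sum_{z\in Z_s}\pm\ket z
\]
with arbitrary signs. The domain consists of these states and $\ket\perp$. The $M$ concepts $c_s$ are disjoint and nonempty, so $d=1$.

Consider scenarios $(c_s,D)$ and $(c_{s'},D')$ with $s\ne s'$, and let $a=D(c_s)$ and $a'=D'(c_{s'})$. Compress to the label $1$ and measure in the given basis. The results are uniform measures of mass $a$ on $Z_s$ and of mass $a'$ on $Z_{s'}$. Since $|Z_s\cap Z_{s'}|\le\sqrt{|Z_s||Z_{s'}|/2}$, (F1) gives
\[
B^2(\sigma_D^{c_s},\sigma_{D'}^{c_{s'}})\ge a+a'-\sqrt{2aa'}\ge a/2 .
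\]
Two scenarios in an $(\epsilon/8)$-ball have $B^2<\epsilon/2$. If the ball involves at least two concepts, then the zero hypothesis is therefore $\epsilon$-good on it. If it involves only one, then that concept is good. Thus $\Gamma_\cC(\epsilon)\ge\epsilon/8$.

For the lower bound, choose $s\ne0$ uniformly. Let $D_s$ spread mass $4\epsilon$ uniformly on $c_0$, spread mass $4\epsilon$ uniformly on $c_s$, and put the rest on $\ket\perp$. A good hypothesis equals $1$ on at least $3/4$ of $c_0$ if the target is $c_0$, and on at most $1/4$ of $c_0$ if the target is $c_s$. A learner must therefore distinguish these two cases with error at most $\delta$.

Averaging over the signs makes the examples diagonal, so they can be treated as classical. Let $Q$ give probability $4\epsilon/M$ to each pair $(z,b)$ and the remaining probability to $(\perp,0)$. In either case, the likelihood ratio $L_s$ of one example with respect to $Q$ equals $1+(-1)^{s\cdot z}$ on the pairs $(z,b)$ for one fixed label $b$, and equals $1$ elsewhere. Thus $\mathbb E_Q[L_sL_{s'}]=1+4\epsilon\,\mathbf 1[s=s']$. In each case, the law of $t$ examples, averaged over $s$, has $\chi^2$-divergence
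\[
\chi^2=\frac{(1+4\epsilon)^t-1}{M-1}
\]
from $Q^{\otimes t}$. The total variation distance between the two cases is then at most $\sqrt{\chi^2}$, so $\chi^2\ge(1-2\delta)^2\ge0.96$. It follows that $(1+4\epsilon)^t\ge1+0.96(M-1)\ge M^{0.96}$, and hence $t\ge\ln M/(5\epsilon)$.

For the last statement, place these domains, for all $m$, in mutually orthogonal subspaces, and take the union of the classes. The concepts remain disjoint, and the bound on $\Gamma_\cC$ holds by the same argument. The lower bound now holds for every $M$. \qed

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

In this appendix, implied constants depend only on $\cX$ and $\cC$. The three lemmas concern a fixed pair $c\ne c'$, with the notation of Definition \ref{def:depth}.

\begin{lemma}\label{lem:stable}
The sets $S_j$ and $S'_j$ are nondecreasing in $j$, contain every point where $c$ and $c'$ agree, and are constant for $j\ge n-1$.
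\end{lemma}

\begin{proof}
If $c(x)=c'(x)$, then $(\mathbf 1_x,\mathbf 1_x)\in K_0$. If $x\in S_j$, then $\Pi_{j+1}\ket x\ket{c(x)}=0$, so $(\mathbf 1_x,0)\in K_{j+1}$. The same argument applies to $S'_j$. This proves the first two claims, and shows that $\Pi_{j+1}\preceq\Pi_j$.

Each $\Pi_j$ has the form $\sum_b\Pi_j^b\otimes\proj b$, and the recursion runs separately for the two labels. The part with label $b$ involves only the coordinates $p(x)$ with $c(x)=b$ and $q(x)$ with $c'(x)=b$. If $\Pi_{j+1}^b=\Pi_j^b$ for some $j\le n-1$, then this part is constant from step $j$ on.

Otherwise, the rank drops at each of the first $n$ steps, so $\Pi_{n-1}^b$ has rank one and $\Pi_n^b=0$. The constraint at step $n-1$ is then a single equation $\sum\alpha_xp(x)=\sum\alpha'_xq(x)$ with nonnegative coefficients. Because $\Pi_n^b=0$, some solution uses a coordinate with a positive coefficient. Both sides therefore have a positive coefficient, and so the equation has a solution with all coordinates positive. All points of this part have thus entered by step $n-1$.
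\end{proof}

The next lemma bounds the probability that two nearby scenarios can place outside these sets.

\begin{lemma}\label{lem:mass}
Let $B^2(\sigma_D^c,\sigma_{D'}^{c'})\le\tau$. Put $m_{-1}=2$ and $m_j=D(\cX\setminus S_j)+D'(\cX\setminus S'_j)$. For $0\le j\le n$,
\begin{equation}\label{recursion}
m_j=O\big(\sqrt{\tau\,m_{j-1}}\big).
\end{equation}
Consequently, $m_{j-1}=O(\tau^{1-2^{-j}})$ for $0\le j\le n$, and $m_n=O(\tau)$.
\end{lemma}

\begin{proof}
Hoffman's error bound \cite{hoffman} states that, for a linear map $L$ between finite-dimensional spaces, there is a constant $H$ such that every $y\ge0$ lies within $\ell_1$-distance $H\|Ly\|$ of the cone $\{y'\ge0:Ly'=0\}$. Every element of $K_j$ vanishes on the coordinates counted by $m_j$. Hence
\[
m_j=O\big(\|\Pi_j(\sigma_D^c-\sigma_{D'}^{c'})\Pi_j\|_1\big).
\]
By the definition of $\Pi_j$, we have $\Tr[\Pi_j(\sigma_D^c+\sigma_{D'}^{c'})]\le m_{j-1}$. By (F1) and (F2), the trace norm above is therefore at most $\sqrt{2\tau m_{j-1}}$. This proves \eqref{recursion}, and the bound on $m_{j-1}$ follows by induction. Finally, $m_n=m_{n-1}$ by Lemma \ref{lem:stable}, so \eqref{recursion} gives $m_n=O(\tau)$.
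\end{proof}

These exponents are attained.

\begin{lemma}\label{lem:construct}
Suppose that the pair has finite depth $k$, and let $x\in S_k\cap S'_k$. For every $\tau\in(0,1]$, there are distributions $D,D'$ with
\[
D(x),\,D'(x)=\Omega(\tau^{1-2^{-k}}),\qquad B^2(\sigma_D^c,\sigma_{D'}^{c'})=O(\tau).
\]
If $k=0$, then the two states are equal.
\end{lemma}

\begin{proof}
Since $K_j$ is a convex cone, it contains a pair $(p_j,q_j)$ whose supports are exactly $S_j$ and $S'_j$. We have $K_0\ne\{0\}$, since otherwise all these sets would be empty and the depth would be infinite. Taking traces shows that $p_0$ and $q_0$ have equal mass, which we scale to $1$. Put
\[
a_j=\tau^{1-2^{-j}},\qquad p=\sum_{j=0}^ka_jp_j,\qquad q=\sum_{j=0}^ka_jq_j,\qquad P=\sigma_p^c,\qquad Q=\sigma_q^{c'}.
\]
Note that $a_0=1$ and $a_j^2=\tau a_{j-1}$. Let $A_j=\sigma_{p_j}^c-\sigma_{q_j}^{c'}$, so that $P-Q=\sum_{j=1}^ka_jA_j$. Since $\Pi_jA_j\Pi_j=0$, every unit vector $z$ satisfies
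\[
|\bra zA_j\ket z|\le2\|A_j\|\,\|(I-\Pi_j)z\|.
\]
For $j\ge1$, the support projector of $\sigma_{p_{j-1}}^c+\sigma_{q_{j-1}}^{c'}$ is $I-\Pi_j$. Hence $P+Q\succeq\mu\,a_{j-1}(I-\Pi_j)$ for $1\le j\le k$, where $\mu>0$ does not depend on $\tau$. Writing $P_z=\bra zP\ket z$ and $Q_z=\bra zQ\ket z$, we obtain
\[
|P_z-Q_z|\le\sum_{j=1}^k\frac{2\|A_j\|\,a_j}{\sqrt{\mu\,a_{j-1}}}\sqrt{P_z+Q_z}=O(\sqrt\tau)\sqrt{P_z+Q_z}.
\]
Thus $(\sqrt{P_z}-\sqrt{Q_z})^2=O(\tau)$, uniformly in $z$.

For $X\succ0$ with eigenbasis $\{z\}$, we have $\Tr(PX^{-1})+\Tr(QX)\ge2\sum_z\sqrt{P_zQ_z}$. By (F3),
\[
B^2(P,Q)\le\sup_{\{z\}}\sum_z\big(\sqrt{P_z}-\sqrt{Q_z}\big)^2=O(\tau),
\]
where the supremum is over orthonormal bases of $\cH\otimes\mathbb C^2$.

The traces $s=\Tr P$ and $s'=\Tr Q$ lie between $1$ and a constant. Let $D=p/s$ and $D'=q/s'$. Then $D(x),D'(x)=\Omega(a_k)$, and
\[
B^2(\sigma_D^c,\sigma_{D'}^{c'})=\frac{2\sqrt{ss'}-2f(P,Q)}{\sqrt{ss'}}\le B^2(P,Q).
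\]
If $k=0$, then $P=Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By Lemma \ref{lem:stable}, a finite depth is at most $n-1$. Put $\theta=1-2^{-k}$, with $\theta=1$ if $k=\infty$.

\emph{Lower bounds.} For finite $k$, apply Lemma \ref{lem:construct} to a pair of depth $k$ and a point $x\in S_k\cap S_k'$ with $c(x)\ne c'(x)$. If $D(x)$ and $D'(x)$ both exceed $\epsilon$, then the two scenarios have no common $\epsilon$-good hypothesis. For $k=0$, this gives $\Delta_\cC(\epsilon)=0$ for small $\epsilon$. For $k\ge1$, take $\tau$ to be a sufficiently large constant times $\epsilon^{1/\theta}$. Since $-\ln f\le B^2$ when $B^2\le1$, we get $\Delta_\cC(\epsilon)=O(\epsilon^{1/\theta})$ for small $\epsilon$.

For $k=\infty$, take two distinct concepts that agree at some point. Let $D=D'$ put mass $1-2\epsilon$ on that point and mass $2\epsilon$ on a point of disagreement. By (F2), $B^2\le4\epsilon$, so $\Delta_\cC(\epsilon)=O(\epsilon)$. In all cases, the claimed lower bound follows from \eqref{lower}.

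\emph{Upper bounds.} Let $k\ge1$, and suppose that $c(x)\ne c'(x)$. The pair has depth at least $k$, so $x\notin S_j\cap S'_j$, where $j=k-1$ for finite $k$ and $j=n$ otherwise. Hence $\min\{D(x),D'(x)\}\le m_j$. By Lemma \ref{lem:mass}, there is a constant $C$, valid for all pairs of concepts and all $D,D'$, such that
\begin{equation}\label{conflict}
c(x)\ne c'(x)\quad\Longrightarrow\quad\min\{D(x),D'(x)\}\le C\,B^2(\sigma_D^c,\sigma_{D'}^{c'})^{\theta}.
\end{equation}
Choose $\tau$ with $C(4\tau)^\theta=\epsilon/|\cX|$, and fix a $\tau$-ball. Define $h(x)=1$ if and only if some scenario $(c,D)$ in the ball has $c(x)=1$ and $D(x)>\epsilon/|\cX|$.

Let $(c',D')$ be in the ball, and suppose that $h(x)\ne c'(x)$. If $h(x)=0$, then $D'(x)\le\epsilon/|\cX|$ by the definition of $h$. If $h(x)=1$, then the same inequality follows from \eqref{conflict}, because any two scenarios in the ball have $B^2<4\tau$. Summing over $x$ shows that $h$ is $\epsilon$-good on the ball. Hence $\Gamma_\cC(\epsilon)=\Omega(\epsilon^{1/\theta})$, and Theorem \ref{thm:upper}(a) completes the proof.
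\end{proof}

\section{Proof of Proposition \ref{prop:all}}\label{app:all}

Let $\ket0,\dots,\ket k$ be an orthonormal basis. Let $\mathcal I$ be the set of the $2k-1$ integer intervals $I\subseteq[0,k]$ that have at least two elements and contain $0$ or $k$. For $I\in\mathcal I$, define
\[
\ket{u_I^\pm}=|I|^{-1/2}\sum_{i\in I}(\pm1)^i\ket i .
\]
The domain consists of these states together with $\ket0$ and $\ket k$, so it has $4k$ elements. The concepts are
\[
c=\{\ket0\}\cup\{u_I^+:I\in\mathcal I\},\qquad c'=\{\ket0\}\cup\{u_I^-:I\in\mathcal I\}.
\]
They agree exactly on $\ket0$ and $\ket k$. We show by induction that, for $0\le j\le k$,
\begin{equation}\label{flag}
\Pi_j=\sum_{i\ge j}\proj i\otimes\proj1+\sum_{i\le k-j}\proj i\otimes\proj0 .
\end{equation}
This is clear for $j=0$. Assume that it holds for $j$. In the block with label $1$, the $(i,i+1)$ entry of $\sigma_p^c-\sigma_q^{c'}$ equals
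\[
\sum_{I\ni i,\,i+1}\frac{p(u_I^+)+q(u_I^-)}{|I|}.
\]
For $(p,q)\in K_j$, these entries vanish when $i\ge j$. Thus $p(u_I^+)=q(u_I^-)=0$ whenever $|I\cap[j,k]|\ge2$. If instead $|I\cap[j,k]|\le1$, then the projectors onto $u_I^+$ and $u_I^-$ have the same compression, so $(\mathbf 1_{u_I^+},\mathbf 1_{u_I^-})\in K_j$. The block with label $0$ is treated in the same way, and we obtain
\begin{align*}
u_I^+\in S_j&\iff u_I^-\in S'_j\iff|I\cap[j,k]|\le1,\\
u_I^-\in S_j&\iff u_I^+\in S'_j\iff|I\cap[0,k-j]|\le1 .
\end{align*}
Let $j<k$. The first condition holds exactly for $I=[0,i]$ with $1\le i\le j$, and these states together with $\ket0$ span $\ket0,\dots,\ket j$. The second holds exactly for $I=[i,k]$ with $k-j\le i\le k-1$, and these states together with $\ket k$ span $\ket{k-j},\dots,\ket k$. This proves \eqref{flag} for $j+1$.

A point $u_I^\pm$ lies in $S_j\cap S'_j$ exactly when $I$ satisfies both conditions. No interval does so for $j<k$, and every interval does so for $j=k$. The depth is therefore $k$.

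For the second statement, let $\cC$ have depth at least two, and take two scenarios satisfying \eqref{feasible}. Let $Y=\{x:c(x)\ne c'(x)\}$, $s=D(Y)+D'(Y)>2\alpha$, and $\tau=B^2(\sigma_D^c,\sigma_{D'}^{c'})$. By Lemma \ref{lem:stable}, $m_0\le s$. No point of $Y$ lies in $S_1\cap S_1'$, so \eqref{recursion} gives
\[
\frac s3\le\frac s2-d_{TV}(D,D')\le\sum_{x\in Y}\min\{D(x),D'(x)\}\le m_1=O(\sqrt{\tau s}).
\]
Hence $\tau=\Omega(s)=\Omega(\alpha)$, and \eqref{chernoff} yields $\Lambda_\cC(\alpha)=\Omega(\alpha)$. \qed

\end{document}
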